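\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{On a Simple Generator of Sequences\\ with Non-Learnable Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Randomized forecasts can be calibrated on every sequence of outcomes
against any countable family of checking rules. V'yugin proved that this
cannot be done computably for the family of all partial recursive rules:
some probabilistic algorithm produces, with probability close to one,
a sequence on which every partial weakly computable randomized forecasting
system fails. We give a short elementary proof of this theorem.
The generator prints random blocks and occasionally waits for the result of
a search. No network flows, semimeasures, priorities or counters are needed.
The same argument raises the lower bound on the calibration error from $1/16$
to $1/8$, and from $1/8$ to $1/4$ for deterministic forecasts.
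\end{abstract}

\section{Introduction}\label{sec-intro}

A forecaster reads binary outcomes $\omega_1,\omega_2,\dots$ one at a time,
and before reading $\omega_i$ announces a probability $p_i$ that it will be $1$.
The forecasts are {\it calibrated} if, on suitably selected sets of
moments, their average agrees with the observed frequency of ones
(Dawid~\cite{Daw82}).

We keep the notation of~\cite{Vyu08}. Thus $\Xi$ is the set of binary
strings, $l(x)$ is the length of $x$, $xu$ is the concatenation of $x$ and $u$,
and $\omega^n$ consists of the first $n$ bits of $\omega$. A partial function on
$\Xi$ is {\it defined along} an infinite sequence $\omega$ if it is defined at
$\omega^n$ for every $n\ge 0$. In Dawid's prequential framework only the
forecasts actually made are judged. So a forecasting algorithm has to be defined
along the observed sequence, but it may run forever on any other input.

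Oakes~\cite{Oak85} defeated a total deterministic forecaster by choosing
$\omega_i=1$ exactly when $p_i<\frac12$. Foster and Vohra~\cite{FoV98} found
that random forecasts $\tilde p_i$ escape this example. Lehrer~\cite{Leh01} and
Sandroni, Smorodinsky and Vohra~\cite{SSV03} extended their result to
countable families of checking rules. In particular, one randomized
forecaster can make the averages
\[
\frac1n\sum_{i=1}^n\delta(\omega^{i-1})I(\tilde p_i)(\omega_i-\tilde p_i)
\]
asymptotically small on every $\omega$, for countably many given pairs
$(\delta,I)$. Here $\delta$ is a {\it selection rule}, that is, a
$\{0,1\}$-valued function of the past outcomes, and $I$ is the indicator of
an interval.

V'yugin~\cite{Vyu08}, continuing~\cite{Vyu98}, showed that no computable
forecaster does this for all partial recursive $\delta$, and that a probabilistic
algorithm can generate one sequence which defeats all such forecasters.
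The difficulty is partiality: a generator that asks for a forecast, as in
Oakes' example, may never get an answer. The proof in~\cite{Vyu08} builds a
semimeasure as a flow in an infinite network, by a priority construction in
which tasks destroy and restart one another. A compactness argument shows that
each task settles, the lost flow is estimated, and the semimeasure is converted
into an algorithm. We know of no other published proof of the theorem. Later
accounts of the flow method are~\cite{HoP19} and~\cite{Vyu21}.

A related way to handle computations that may diverge is the {\it fireworks}
argument. It goes back to Kurtz~\cite{Kur81} and Kautz~\cite{Kau91}, and was put
in algorithmic form by Rumyantsev and Shen~\cite{RuS13}, following G\'acs, and
by Bienvenu and Patey~\cite{BiP14}; see also~\cite{BDS21}. Each requirement
runs searches in the background, counts those that halt, and waits for the next
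one when the count reaches a cap drawn at random. The conclusion is that either
a search is used or some search has no solution. This does not yet give the
theorem, since a forecaster defined along $\omega$ may diverge on the
continuations we search for. Also, a single selection rule, defined
along $\omega$, has to succeed infinitely often.

In this paper we prove the theorem directly. The output is cut into blocks of
fixed lengths, and each block is assigned in advance to one forecaster, so
tasks never conflict. Caps and counters are replaced by one biased coin per
forecaster, tossed again each time its previous search has halted. This gives
infinitely many successes at the risk of a single toss. The selection rule
just repeats the search. Beyond elementary probability, we use only Chebyshev's
inequality and the strong law of large numbers for independent variables.

\section{Miscalibrating the forecasts block by block}\label{sec-main}

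A {\it probabilistic algorithm} is a Turing machine that reads independent
fair bits and prints a finite or infinite binary sequence on a write-only tape.
In the notation of~\cite{Vyu08} it is a pair $(L,F)$, where $L$ is the uniform
measure on the input bits and $F$ is the operation computed by the machine.
A partial real function on $\Xi$ is {\it computable} if an algorithm
approximates it by rationals, to any requested precision, at each point of its
domain.

A {\it partial randomized forecasting system} $f$ assigns a random variable
$f(x)$ with values in $[0,1]$ to each string $x$ in its domain. It is
{\it weakly computable} if the partial function $x\mapsto Pr\{f(x)<\frac12\}$
is computable. If $f$ is defined along $\omega$, the {\it overall probability}
$Pr$ is the product of the distributions of the forecasts
$\tilde p_i=f(\omega^{i-1})$, so these forecasts are independent. We write $E$
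for the expectation under $Pr$. As in~\cite{Vyu08}, a {\it computable selection
rule} is a partial recursive function from $\Xi$ to $\{0,1\}$. Let $I_0$ and
$I_1$ be the indicators of $[0,\frac12)$ and $[\frac12,1]$.

Here is Theorem~1 of~\cite{Vyu08}, with $1/8$ in place of $1/16$.

\begin{theorem}\label{thm-rand}
Given $\epsilon>0$, one can construct a probabilistic algorithm whose output,
with probability at least $1-\epsilon$, is an infinite sequence $\omega$ with
the following property. For each partial weakly computable randomized
forecasting system $f$ defined along $\omega$, there are a computable selection
rule $\delta$ defined along $\omega$ and a number $\nu\in\{0,1\}$ such that,
with overall probability one,
\begin{equation}\label{eq-main}
\limsup_{n\to\infty}\left|\frac1n\sum_{i=1}^n
\delta(\omega^{i-1})I_\nu(\tilde p_i)(\omega_i-\tilde p_i)\right|\ge\frac18,
\end{equation}
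where $\tilde p_i=f(\omega^{i-1})$.
\end{theorem}
{\it Proof.}
Fix a power of two $c\ge 1$ with $3/c\le\epsilon$. The $k$th block of the
output will have length $N_k=c\cdot k!$ and will end at position
$n_k=N_1+\dots+N_k$; put $n_0=0$. Note that $n_{k-1}=o(n_k)$ and
$N_k/n_k\to1$.

Let $g_1,g_2,\dots$ be an effective enumeration of all partial recursive
functions from $\Xi$ to the rationals in $[0,1]$. Let $t(k)$, $k\ge1$, be a
computable sequence of positive integers in which each of them occurs
infinitely often. Block $k$ is aimed at $g_{t(k)}$.

For $x\in\Xi$ and a string $u$ of length $N_k$, put
\[
\mathrm{Loss}_k(x,u)=\sum_{j=1}^{N_k}\bigl|u_j-g_{t(k)}(xu^{j-1})\bigr|.
\]
The loss is undefined if one of its terms is. Call $u$ {\it hard} for $(k,x)$
if the loss is defined and is at least $(\frac12-\frac1k)N_k$. Compute the
losses of all strings $u$ of length $N_k$ in parallel, and let $h(k,x)$ be the
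first hard string found. The function $h$ is partial recursive, and $h(k,x)$ is
defined if and only if a hard string exists.

\begin{lemma}\label{lem-hard}
Fix $k$ and $x$, and let $u$ be a uniformly random string of length $N_k$.
The probability that $\mathrm{Loss}_k(x,u)$ is defined but $u$ is not hard is
at most $k^2/(4N_k)$.
\end{lemma}
{\it Proof.}
Give $g_{t(k)}$ the value $0$ wherever it is undefined. This can only enlarge
the event in question. Since $|0-g|+|1-g|=1$ for $g\in[0,1]$, the $j$th term of
the loss has conditional mean $\frac12$ given $u^{j-1}$. So the terms are
uncorrelated. They lie in $[0,1]$, hence the loss has mean $N_k/2$ and variance
at most $N_k/4$. Apply Chebyshev's inequality with deviation $N_k/k$. $\Box$

\medskip\noindent
{\bf Construction.}
At the start of stage $k=1,2,\dots$ a string $x_k$ of length $n_{k-1}$ has been
printed. Call stage $k$ {\it free} if, for every free stage $j<k$ with
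$t(j)=t(k)$, the computation of $h(j,x_j)$ halts within $k$ steps. This
condition is decidable. If stage $k$ is free, toss a coin that shows heads with
probability $2^{-t(k)}/c$.
\begin{itemize}
\item
On heads, compute $h(k,x_k)$ and print it. If this computation diverges,
nothing more is ever printed.
\item
On tails, or if the stage is not free, print $N_k$ fresh fair bits.
\end{itemize}
Each toss takes finitely many fresh fair bits, so this is a probabilistic
algorithm. Denote its output by $\omega$.

\begin{lemma}\label{lem-infinite}
The output is finite with probability at most $1/c$.
\end{lemma}
{\it Proof.}
Let $D_k$ be the event that stage $k$ is reached, it is free, and $h(k,x_k)$ is
undefined. The algorithm gets stuck at stage $k$ exactly when $D_k$ occurs and
the coin shows heads. As $D_k$ depends only on the earlier stages, this has
probability $L(D_k)2^{-t(k)}/c$. If $D_k$ occurs, no later stage with the same
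value of $t(k)$ is free. Thus, for each $t$, the events $D_k$ with $t(k)=t$ are
disjoint, and the probability of getting stuck is
\[
\sum_{t\ge1}\frac{2^{-t}}{c}\sum_{k:\,t(k)=t}L(D_k)
\le\sum_{t\ge1}\frac{2^{-t}}{c}=\frac1c.\qquad\Box
\]

\begin{lemma}\label{lem-good}
With probability at least $1-\epsilon$, the output $\omega$ is infinite and the
following holds for every $t$ such that $g_t$ is defined along $\omega$:
\begin{itemize}
\item[\rm(a)] $h(k,x_k)$ is defined for all $k$ with $t(k)=t$;
\item[\rm(b)] for infinitely many of these $k$, the $k$th block of $\omega$ is
$h(k,x_k)$.
\end{itemize}
\end{lemma}
{\it Proof.}
We exclude three events, of total probability at most $3/c\le\epsilon$.
\begin{enumerate}
\item
The output is finite. By Lemma~\ref{lem-infinite} this has probability at
most $1/c$.
\item
At some stage $k$ a random block is printed whose loss is defined but which is
not hard for $(k,x_k)$. By Lemma~\ref{lem-hard} this has probability at most
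$\sum_{k\ge1}k^2/(4c\cdot k!)=e/(2c)<2/c$.
\item
For some $t$, the stages with $t(k)=t$ make infinitely many tosses but get only
finitely many heads. This has probability zero, since these tosses may be read
one after another from a sequence of independent coins with the same positive
probability of heads.
\end{enumerate}
Suppose that none of them occurs, that $g_t$ is defined along $\omega$, and that
$t(k)=t$. If stage $k$ got heads, then $h(k,x_k)$ is defined because $\omega$ is
infinite. Otherwise the $k$th block is random. Its loss is defined, since it
involves only values of $g_t$ along $\omega$. So this block is hard, and again
$h(k,x_k)$ is defined. This proves (a).

Assume that only finitely many stages $j$ with $t(j)=t$ are free. By (a) their
computations $h(j,x_j)$ all halt, so every large $k$ with $t(k)=t$ is free,
a contradiction. Hence infinitely many tosses are made for $t$, and infinitely
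many of them show heads. This proves (b). $\Box$

\medskip
Fix $\omega$ as in Lemma~\ref{lem-good}, and let $f$ be weakly computable and
defined along $\omega$. Put $q_i=Pr\{\tilde p_i\ge\frac12\}$. By weak
computability there is a $t$ such that $g_t$ is defined along $\omega$ and
$|g_t(\omega^{i-1})-q_i|\le2^{-i}$ for all $i\ge1$. Let $K$ be the infinite set
of stages given by (b) for this $t$. The blocks printed at these stages are
hard, so for $k\in K$
\begin{equation}\label{eq-loss}
\sum_{n_{k-1}<i\le n_k}|\omega_i-q_i|\ge\Bigl(\frac12-\frac1k\Bigr)N_k-1
=\Bigl(\frac12-o(1)\Bigr)n_k .
\end{equation}

We define two selection rules, which select the ones and the zeros predicted
by $h$. Given a string $z$ of length $i-1$, find $k$ with $n_{k-1}<i\le n_k$.
If $t(k)\ne t$, put $\delta_0(z)=\delta_1(z)=0$. Otherwise compute bit number
$i-n_{k-1}$ of $h(k,z^{n_{k-1}})$, call it $b$, and put $\delta_0(z)=b$ and
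$\delta_1(z)=1-b$. Both rules are partial recursive, and by (a) they are defined
along $\omega$. By the choice of $K$,
\begin{equation}\label{eq-select}
\delta_0(\omega^{i-1})=\omega_i,\quad\delta_1(\omega^{i-1})=1-\omega_i
\qquad(k\in K,\ n_{k-1}<i\le n_k).
\end{equation}

For $\nu=0,1$ put
\[
\vartheta_{n,\nu}=\sum_{i=1}^n
\delta_\nu(\omega^{i-1})I_\nu(\tilde p_i)(\omega_i-\tilde p_i).
\]
Let $k\in K$ and consider the $i$th term of
$\vartheta_{n_k,0}-\vartheta_{n_k,1}$. For $i\le n_{k-1}$ it is at least $-1$.
For $n_{k-1}<i\le n_k$, by (\ref{eq-select}), it equals
\[
\begin{array}{ll}
I_0(\tilde p_i)(1-\tilde p_i)\ge\frac12I_0(\tilde p_i)\quad&
\mbox{if }\omega_i=1,\\[3pt]
I_1(\tilde p_i)\,\tilde p_i\ge\frac12I_1(\tilde p_i)&
\mbox{if }\omega_i=0.
\end{array}
\]
In both cases its expectation is at least $\frac12|\omega_i-q_i|$. Together
with (\ref{eq-loss}) this gives
\[
E\vartheta_{n_k,0}-E\vartheta_{n_k,1}\ge
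\frac12\sum_{n_{k-1}<i\le n_k}|\omega_i-q_i|-n_{k-1}
\ge\Bigl(\frac14-o(1)\Bigr)n_k\qquad(k\in K).
\]
Therefore $\limsup_n|E\vartheta_{n,\nu}|/n\ge\frac18$ for some $\nu\in\{0,1\}$.
Fix this $\nu$. Since $\omega$ is fixed, the terms of $\vartheta_{n,\nu}$ are
independent under $Pr$, and they are bounded by $1$ in absolute value.
Kolmogorov's strong law of large numbers for such variables states that
$(\vartheta_{n,\nu}-E\vartheta_{n,\nu})/n\to0$ with probability one. So
(\ref{eq-main}) holds with overall probability one for $\delta=\delta_\nu$,
which proves Theorem~\ref{thm-rand}. $\Box$

\medskip
The same generator gives Theorem~2 of~\cite{Vyu08}, with $1/4$ in place of
$1/8$.

\begin{theorem}\label{thm-det}
With probability at least $1-\epsilon$, the algorithm above prints an infinite
sequence $\omega$ with the following property. For each partial computable
function $f$ from $\Xi$ to $[0,1]$ defined along $\omega$, there is a computable
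selection rule $\delta$ defined along $\omega$ such that
\[
\limsup_{n\to\infty}\left|\frac1n\sum_{i=1}^n
\delta(\omega^{i-1})(\omega_i-f(\omega^{i-1}))\right|\ge\frac14 .
\]
\end{theorem}
{\it Proof.}
Take $\omega$ as in Lemma~\ref{lem-good}, put $q_i=f(\omega^{i-1})$, and choose
$t$, $K$, $\delta_0$, $\delta_1$ as before. For $k\in K$, by (\ref{eq-select})
and (\ref{eq-loss}),
\begin{align*}
\sum_{i=1}^{n_k}\bigl(\delta_0(\omega^{i-1})-\delta_1(\omega^{i-1})\bigr)
(\omega_i-q_i)
&\ge\sum_{n_{k-1}<i\le n_k}|\omega_i-q_i|-n_{k-1}\\
&\ge\Bigl(\frac12-o(1)\Bigr)n_k .
\end{align*}
Hence one of $\delta_0$, $\delta_1$ has the required property. $\Box$

\section{Acknowledgements}

Several ideas used here are borrowed, although none of the cited results is
needed in the proofs. Searching for a continuation on which the forecaster is
wrong about half of the time, using random bits to show that one exists,
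letting the selection rule know it, and finishing with the law of large numbers
all come from V'yugin~\cite{Vyu08}. The two calibration sums are subtracted as
in~\cite{Vyu08b}. The observation behind Lemma~\ref{lem-infinite}, that only the
first divergent search of a task is dangerous, is the fireworks principle
\cite{Kur81,Kau91,RuS13}. Bienvenu and Patey~\cite{BiP14} already combine it with
random output while searches are pending. The contribution of this paper is the
arrangement with fixed blocks and a fixed coin, the explicit selection rules it
allows, and the better constants, which come from using the absolute loss
instead of counting wrong guesses.

\begin{thebibliography}{99}

\bibitem{BDS21}
Bienvenu, L., Delle Rose, V., Steifer, T.: Probabilistic vs deterministic
gamblers. arXiv:2112.04460 (2021)

\bibitem{BiP14}
Bienvenu, L., Patey, L.: Diagonally non-computable functions and fireworks.
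arXiv:1411.6846 (2014)

\bibitem{Daw82}
Dawid, A.P.: The well-calibrated Bayesian. J. Amer. Statist. Assoc. {\bf 77}
(1982) 605--610

\bibitem{FoV98}
Foster, D.P., Vohra, R.: Asymptotic calibration. Biometrika {\bf 85} (1998)
379--390

\bibitem{HoP19}
H\"olzl, R., Porter, C.P.: Degrees of randomized computability.
arXiv:1907.07815 (2019)

\bibitem{Kau91}
Kautz, S.M.: Degrees of random sets. PhD thesis, Cornell University (1991)

\bibitem{Kur81}
Kurtz, S.A.: Randomness and genericity in the degrees of unsolvability.
PhD thesis, University of Illinois at Urbana-Champaign (1981)

\bibitem{Leh01}
Lehrer, E.: Any inspection is manipulable. Econometrica {\bf 69} (2001)
1333--1347

\bibitem{Oak85}
Oakes, D.: Self-calibrating priors do not exist. J. Amer. Statist. Assoc.
{\bf 80} (1985) 339

\bibitem{RuS13}
Rumyantsev, A., Shen, A.: Probabilistic constructions of computable objects and
a computable version of Lov\'asz local lemma. arXiv:1305.1535 (2013)

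\bibitem{SSV03}
Sandroni, A., Smorodinsky, R., Vohra, R.: Calibration with many checking rules.
Math. Oper. Res. {\bf 28} (2003) 141--153

\bibitem{Vyu98}
V'yugin, V.V.: Non-stochastic infinite and finite sequences. Theoret. Comput.
Sci. {\bf 207} (1998) 363--382

\bibitem{Vyu08}
V'yugin, V.V.: On sequences with non-learnable subsequences.
arXiv:0806.4341 (2008)

\bibitem{Vyu08b}
V'yugin, V.V.: A game-theoretic version of Oakes' example for randomized
forecasting. arXiv:0808.3746 (2008)

\bibitem{Vyu21}
V'yugin, V.V.: Degrees of randomized computability: decomposition into atoms.
arXiv:2109.04410 (2021)

\end{thebibliography}
\end{document}
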